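# Learn That Exit: Depth-Free Regret for Early-Exit Inference via Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

An early-exit model with recall may stop at any exit and return the best prediction seen so far. Yang, Zhang, Morgenstern and Xu showed that adaptive thresholds are optimal for this task when the exit losses form a *known* Markov chain on $k$ values. A deployed system does not know the chain, and each early exit hides the later losses from which it would learn.

We remove the assumption that the chain is known. Our algorithm starts with no data, sees only the exits it pays for, and always runs an adaptive threshold policy. Over $T$ queries, its regret against the optimal policy is $O(\sqrt{kT}\log^4T)$. The bound does not depend on the number of exits $n$ or on their costs, although every exit has its own unknown transition matrix.

This rate is optimal up to the logarithmic factor. It also requires recall: without recall, the regret is $\Omega(\min\{T,\sqrt{nkT}\})$ for $k\ge4$, even if all losses are revealed after every query.

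## 1 Introduction

Early-exit (EE) models save computation by answering easy inputs from intermediate layers. Yang, Zhang, Morgenstern and Xu [YZMX25a] treat the exit decision as a stopping problem that charges the smallest observed loss plus the latency spent. Their main result (Theorem 4.5) concerns a known Markov chain of losses with finite support. It states that an optimal policy compares the current minimum with a threshold determined by the latest observation, and that these thresholds can be tabulated efficiently.

Obtaining the chain is itself costly. One can run queries through the whole network to collect data, but this gives up the savings of early exit. One can instead learn while serving, but then the data are *censored* by the policy being learned.

Known guarantees for learning while serving either assume independence or grow with depth. For independent values and no recall, Wang [Wan26] recently improved the regret from $\widetilde O(\sqrt{nT})$ [LCW+25] to $O(\sqrt T\log^2(nT))$. For Markovian losses one can use tabular reinforcement learning. Its bounds have the number of layer–state pairs, here of order $nk^2$, under the square root, and this is unavoidable for general decision processes [DMKV21].

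We show that, with recall, depth disappears from the regret even under Markovian correlation and censoring. The algorithm makes the backward induction of [YZMX25a] optimistic, and distributes the optimism over depth in a dyadic pattern. Appendix A discusses earlier work and the techniques we borrow.

### 1.1 Contributions

- **Optimal Thresholding without a Known Distribution.** We achieve regret $O(\sqrt{kT}\log^4T)$ from censored feedback (Theorem 4.4). There is no additive term that depends on $n$.
- **A Wider Model.** Losses may be continuous. Only the signal that carries the dependence between exits must take finitely many values.
- **Efficient Serving.** Each exit decision takes constant time. The thresholds change $O(\log T)$ times, at an amortized cost of $O(k)$ operations per query.
- **Lower Bounds.** The dependence on $k$ and $T$ is optimal up to logarithms (Theorem 4.5). No depth-free rate is possible without recall (Theorem 3.2).

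## 2 Problem Formulation

### 2.1 Exits, Losses and Policies

**Notations.** There are $n$ exits, visited in order. Exit $i$ has a known cost $c_i\ge0$, which includes the latency weight $\lambda$ of [YZMX25a]. Every policy visits exit 1, so we may set $c_1=0$. Write $C_i=\sum_{j\le i}c_j$. Visiting exit $i$ reveals a loss $R_i\in[0,1]$ and a signal $S_i\in[k]$. Set $S_0=1$.

**Assumption 2.1 (Markovian Signal).** *The conditional law of $(R_i,S_i)$ given all earlier observations depends only on $i$ and $S_{i-1}$.*

After scaling, the model of [YZMX25a] is the case where the losses lie in a set $V$ of size $k$ and $S_i$ is the index of $R_i$ in $V$. We call it the *finite-support model*. Independent losses with arbitrary distributions are the case $k=1$.

An exit policy is a possibly randomized stopping time $\tau\in[n]$. Its loss with recall, and the online optimum, are
$$\theta(\tau)=\mathbb E\Big[\min_{i\le\tau}R_i+C_\tau\Big],\qquad \mathrm{OPT}=\min_\tau\theta(\tau).$$

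**Definition 2.2 (Adaptive Threshold Policy).** *Such a policy stops at the first $i$ with $\min_{j\le i}R_j\le\sigma(i,S_i)$, for a fixed table $\sigma$.*

### 2.2 From Known Distributions to Learning While Serving

**Problem 2.3 (Learning to Exit).** *A learner knows $k$, $T\ge2$ and the costs. It serves $T$ independent queries from an unknown law satisfying Assumption 2.1. Before query $t$ it chooses a policy $\tau_t$. It then observes $(R_i,S_i)$ only at the exits that this policy visits. Its regret is*
$$\mathrm{Reg}_T=\sum_{t=1}^T\big(\theta(\tau_t)-\mathrm{OPT}\big).$$

## 3 On Learning Exit Policies with No Recall

We first show that correlation makes depth expensive when earlier predictions cannot be returned.

**Problem 3.1 (Learning without Recall).** *This is Problem 2.3 with loss $\mathbb E[R_\tau+C_\tau]$, for both the learner and the benchmark.*

**Theorem 3.2 (Depth Is Unavoidable without Recall).** *Let $n\ge2$ and $k\ge4$. Every learner for Problem 3.1 has a finite-support instance with zero costs on which*
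$$\mathbb E[\mathrm{Reg}_T]\ge\tfrac1{48}\min\big\{T,\sqrt{(n-1)(k-3)T}\big\}.$$
*This holds even if all $n$ losses are revealed after each query.*

The proof is in Appendix B. In particular, the guarantee of [Wan26] does not extend to Markov chains on four values.

## 4 On Learning Exit Policies with Recall

Throughout, we use the parameters
$$\ell=\lceil\log_2T\rceil,\qquad \Delta=\ell^2\sqrt{k/T},\qquad L=12\ell,\qquad\beta=768 .$$
If $\Delta>1$, the learner always stops at exit 1, which has regret at most $T<\ell^2\sqrt{kT}$. From now on assume $\Delta\le1$. Let $H=2^J$ be the least power of two with $H\Delta\ge3\ell$. Then
$$J\ge2,\qquad J=O(\ell),\qquad 1/H\le\Delta/3,\qquad H\Delta<6\ell,\qquad kH^2\le36T/\ell^2. \tag{1}$$

### 4.1 Comparing Against Online Optimal on a Latency Grid

With recall, stopping slightly late costs only the extra latency. We can therefore group exits into *stages* of equal cost.

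Put $i(0)=0$ and $i(h)=\max\{i:C_i\le h\Delta\}$ for $1\le h\le H$. Stage $h<H$ consists of the exits $i(h)<i\le i(h+1)$, and may be empty. Let $M_h$ be their smallest loss, rounded up to a multiple of $1/H$, with $M_h=1$ for an empty stage. Set
$$X_0=1,\qquad X_{h+1}=\min\{X_h,M_h\},\qquad Y_h=S_{i(h)}.$$
Given all observations through exit $i(h)$, the *outcome* $(M_h,Y_{h+1})$ has a law $P_h(\cdot\mid Y_h)$ that depends only on $h$ and $Y_h$.

**Additional Notations.** A *state* is a triple $z=(h,x,s)$ with $0\le h\le H$, $x\in\{0,1/H,\dots,1\}$ and $s\in[k]$. A query passes through the states $z_h=(h,X_h,Y_h)$, starting from $z_0=(0,1,1)$. For an outcome $o=(M,s')$ and a function $f$ on states, write
$$z\oplus o=(h+1,\min\{x,M\},s'),\qquad Pf(z)=\mathbb E_{o\sim P_h(\cdot\mid s)}f(z\oplus o).$$

**Definition 4.1 (Active Set).** *An active set $\mathcal A$ is a set of states with $h<H$ that is closed under increasing $x$. Let $\rho=\min\{h:z_h\notin\mathcal A\}$. The policy $\tau_{\mathcal A}$ stops at exit $\max\{1,i(\rho)\}$. Define $F_{\mathcal A}(z)=\Phi_{\mathcal A}(z)=x$ outside $\mathcal A$, and on $\mathcal A$ define*
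$$F_{\mathcal A}=\Delta+PF_{\mathcal A},\qquad \Phi_{\mathcal A}=\min\{x,\ \Delta+P\Phi_{\mathcal A}\}.$$

Thus $F_{\mathcal A}$ is the loss of continuing until the state leaves $\mathcal A$. The function $\Phi_{\mathcal A}$ is the best loss achievable without continuing outside $\mathcal A$. Let $\mathcal A_0$ contain all states with $h<H$.

**Lemma 4.2 (Latency Grid).** *For every active set, $\tau_{\mathcal A}$ is an adaptive threshold policy and $\theta(\tau_{\mathcal A})\le F_{\mathcal A}(z_0)$. Moreover, $\Phi_{\mathcal A_0}(z_0)\le\mathrm{OPT}+3\Delta$.*

The grid alone does not give the desired rate. Balancing a tabular regret of order $\sqrt{HkT}$ against a rounding loss of order $T/H$ yields only $T^{2/3}$. We need a learning cost of order $kH$ in place of $\sqrt{HkT}$.

### 4.2 Learning with Recall via Optimistic Thresholding

For $h\ge1$, let $w(h)$ be the largest power of two dividing $h$. Let $w(0)=H$.

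Each phase runs one policy $\tau_{\mathcal A}$ on a *counting batch* and then on a *fitting batch*. For $z=(h,x,s)$ with $h<H$, let $m(z)$ be the number of counting queries with $\rho>h$, $Y_h=s$ and $X_h\ge x$. Call the pair $(h,s)$ *frequent* if $m(h,0,s)>\beta L$.

For a frequent pair, let $\widehat P_h(\cdot\mid s)$ be the empirical law of the first $m(h,0,s)$ outcomes observed from $(h,s)$ in the fitting batch. An empty stage has the known outcome $(1,s)$ and needs no data. For the remaining pairs, $\widehat P_h(\cdot\mid s)$ is an arbitrary fixed law.

**Definition 4.3 (Optimistic Loss).** *Let*
$$b(z)=\min\Big\{1,\ \frac{\beta L\,w(h)}{m(z)}\Big\},$$
*with $b(z)=1$ if $m(z)=0$. Define $\widehat\Phi(z)=x$ outside $\mathcal A$, and on $\mathcal A$ define*
$$\widehat\Phi(z)=\min\Big\{x,\ (1-b(z))\big(\Delta+\widehat P\widehat\Phi(z)\big)-b(z)\Big\}. \tag{2}$$

Recursion (2) pretends that continuing ends the query with loss $-1$ with probability $b(z)$. At a pair that is not frequent we have $b=1$, so the choice of $\widehat P$ there has no effect.

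> **Algorithm 1: Learning to Exit with Recall**
>
> For $r=0,1,2,\dots$, until $T$ queries have been served:
> 1. Set $N=2^r$ and $\mathcal A=\mathcal A_r$.
> 2. Serve $N$ counting queries with $\tau_{\mathcal A}$, and compute $m$ and $b$.
> 3. Serve $4N$ fitting queries with $\tau_{\mathcal A}$.
> 4. If there are too few outcomes to form $\widehat P$, set $\mathcal A_{r+1}=\mathcal A$. Otherwise solve (2) and set $\mathcal A_{r+1}=\{z\in\mathcal A:\widehat\Phi(z)<x\}$.

The weights $w(h)$ are what remove the horizon. The stages following any state split into at most $J$ dyadic blocks of increasing length. Inside a block, estimation errors average over the paths that the chain can take. What remains can be charged to the count at the *first* state of the block, and $w(h)$ is the length of the block that starts at $h$. The weights sum to only $O(H\log H)$, so the optimism costs $\widetilde O(kH)$ per phase.

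**Theorem 4.4 (Optimality and Efficiency of Learned Thresholding).** *There is an absolute constant $K$ such that, for all $n$, all nonnegative costs and every law satisfying Assumption 2.1, Algorithm 1 satisfies*
$$\mathrm{Reg}_T\le K\sqrt{kT}\,\log^4T,$$
*both in expectation and with probability at least $1-1/T$.*

*Every policy it uses is a deterministic adaptive threshold policy. The thresholds never decrease and are updated at most $\lceil\log_2T\rceil$ times. The algorithm uses $O(1)$ arithmetic operations per visited exit and $O(n+kT)$ further operations in total.*

Appendix C proves Lemma 4.2 and Theorem 4.4. The next bound, proved in Appendix B, shows that only the logarithmic factor can be improved.

**Theorem 4.5 (Lower Bound with Recall).** *For all $n\ge2$ and $k\ge1$, every learner for Problem 2.3 has an instance with $\mathbb E[\mathrm{Reg}_T]\ge\frac1{68}\min\{T,\sqrt{kT}\}$. This holds even if all exits are revealed after each query. For $k\ge2$ the instance lies in the finite-support model.*

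**Remark.** Up to logarithmic factors in the worst-case regret, an arbitrarily deep model with censored feedback is therefore as easy to learn as a two-exit model with full feedback.

## 5 Conclusions

Adaptive thresholding with recall matches the online optimum, up to regret $\widetilde\Theta(\sqrt{kT})$ for $T\ge k$, without prior knowledge of the losses. Without recall, the price of learning grows polynomially with depth.

Our results are theoretical, and we have not optimized the constants. It remains open whether the factor $\log^4T$ can be removed, and how the regret behaves when the signal is only approximately Markovian.

# Appendix

## A Related Work

**Early Exit Models.** The objective and the form of the optimal policy come from [YZMX25a]. The same authors treat richer precedence structures, again with known distributions, in [YZMX25b, YZMX25c]. Bandit methods such as [BH24] tune a confidence threshold online. They compete with a given set of thresholds, whereas our benchmark ranges over all stopping rules.

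**Pandora's Box and Prophet Inequality.** For independent values, [GKSW24, AGN24, LCW+25, HG26] obtain $\sqrt T$ regret with polynomial dependence on $n$. These works also cover problems where the learner chooses the inspection order, which we do not. For independent values without recall, [JKMS24] removes $n$ from the sample complexity, and [Wan26] makes the regret logarithmic in $n$. The latter is the closest earlier result. It uses the same feedback as ours and also works in phases, but explores through mixtures of policies and relies on independence.

**Reinforcement Learning.** Horizon-free bounds such as [ZZFD26] assume the same transition kernel at every step. Here every exit has its own kernel. We borrow the following ideas:

- transitions to a fictitious favorable state [BT02, TBM+22];
- optimism inversely proportional to a count [KN09];
- fixing sample sizes with a separate batch [LSC+24];
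- telescoping conditional variances [AOM17];
- applying the exponential martingale method [Fre75] backward through the boxes [JKMS24].

The new ingredients are the dyadic weights in Definition 4.3 and the error bound they give in Lemma C.3.

## B More Details for the Lower Bounds

Both proofs use Assouad's standard argument. Hiding the one relevant decision at a random depth follows [JKMS24].

**Lemma B.1 (Guessing Signs).** *Let $\varepsilon=\frac1{12}\min\{1,\sqrt{d/T}\}$, and let $\omega$ be uniform in $\{\pm1\}^d$. Each round reveals a uniform context $j\in[d]$ and a bit of mean $p_j(\omega_j)\in[1/8,7/8]$, where $|p_j(1)-p_j(-1)|\le8\varepsilon/3$. Any guess of a given coordinate $\omega_j$ based on at most $T$ rounds is wrong with probability at least $1/4$.*

*Proof.* Fix the other signs. The divergence between Bernoulli laws of means $p$ and $p'$ is at most $(p-p')^2/(p'(1-p'))$. Hence the divergence between the two laws of the data is at most $66T\varepsilon^2/d<1/2$. By Pinsker's inequality their total variation distance is at most $1/2$, which gives the claim. □

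Suppose that every deterministic policy determines a guess for each context, and that its excess loss is at least $\varepsilon/d$ times the number of wrong guesses. Condition on the learner's random bits and apply the lemma in each round. It follows that some $\omega$ gives
$$\mathbb E[\mathrm{Reg}_T]\ge\varepsilon T/4=\tfrac1{48}\min\{T,\sqrt{dT}\}. \tag{3}$$

*Proof of Theorem 3.2.* Choose distinct $v_1,\dots,v_{k-3}\in[1/4,1/2]$. A context is a uniform pair $(i,j)\in[n-1]\times[k-3]$, so $d=(n-1)(k-3)$. The losses before exit $i$ equal $1$, and $R_i=v_j$. All later losses share one random value in $\{0,3/4\}$, with mean $v_j-\omega_{ij}\varepsilon$.

This is a Markov chain on $k$ values. The value $1$ means that exit $i$ is still ahead, the value $v_j$ identifies the context, and $0$ and $3/4$ are absorbing. The probability of $3/4$ lies in $[2/9,7/9]$ and changes by $8\varepsilon/3$ with the sign.

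The context determines whether a deterministic policy goes past exit $i$. Read going past it as the guess $+1$, and anything else as $-1$. The optimal policy waits for exit $i$ and continues exactly when $\omega_{ij}=1$. It is optimal in each context separately, and a wrong guess loses at least $\varepsilon$ in that context. So (3) applies. □

*Proof of Theorem 4.5.* Let $d=\max\{1,k-1\}\ge k/2$, and let $R_1$ be uniform on distinct values $v_1,\dots,v_d\in[3/4,1]$. Set $c_2=1/4$ and all other costs to zero. Given $R_1=v_j$, let $R_2=0$ with probability $(1/4+\omega_j\varepsilon)/v_j$, and let $R_2=v_j$ otherwise. This probability lies in $[1/6,4/9]$ and changes by at most $8\varepsilon/3$ with the sign.

For $k\ge2$, later losses repeat $R_2$. For $k=1$ they equal $1$, so that all losses are independent. In context $j$, stopping at exit 1 has loss $v_j$, and continuing has expected loss $v_j-\omega_j\varepsilon$. So (3) applies, and $48\sqrt2<68$. □

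## C More Details for Learning with Recall

### C.1 The Latency Grid and the Thresholds

*Proof of Lemma 4.2.* Let $\sigma(i,s)$ be the largest $x$ such that $(h,x,s)\notin\mathcal A$ for some $h$ with $i(h)=i$, or $-\infty$ if there is none. If $z_0\notin\mathcal A$, set $\sigma(1,\cdot)=1$ instead. Since $\mathcal A$ is closed under increasing $x$, these thresholds implement $\tau_{\mathcal A}$. The realized loss of this policy is at most $X_\rho+\rho\Delta$, whose mean is $F_{\mathcal A}(z_0)$.

For the last claim, let $\tau$ be the optimal policy given by backward induction. Continuing can lower the minimum by at most $1$. So whenever $\tau$ reaches exit $i$, the conditional mean of $C_\tau-C_i$ is at most $1$. In particular, $c_i\le1$ for every exit reached with positive probability.

Fix $y\ge0$ with $\Pr(C_\tau>y)>0$, and let $i$ be the first exit with $C_i>y$. Then $\{C_\tau>y\}=\{\tau\ge i\}$ and $C_i\le y+1$. Markov's inequality gives
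$$\Pr(C_\tau>y+3)\le\tfrac12\Pr(C_\tau>y).$$
Hence $\Pr(C_\tau>H\Delta)\le2^{-\ell}\le1/T$.

Let $\rho^*=\min\{H,\max\{1,\lceil C_\tau/\Delta\rceil\}\}$. This is a stopping time for the observations through the exits $i(h)$, because $\{\rho^*\le h\}=\{\tau\le i(h)\}$ for $1\le h<H$. We have $\rho^*\Delta\le C_\tau+\Delta$. Also $X_{\rho^*}\le\min_{i\le\tau}R_i+1/H$ unless $C_\tau>H\Delta$. The states are Markov with respect to these observations, so backward induction gives
$$\Phi_{\mathcal A_0}(z_0)\le\mathbb E[X_{\rho^*}+\rho^*\Delta]\le\mathrm{OPT}+\Delta+1/H+1/T\le\mathrm{OPT}+3\Delta.\qquad\square$$

By backward induction, $-1\le\widehat\Phi(z)\le x$. Define the *optimistic gain*
$$G(z)=x-\widehat\Phi(z)\in[0,2].$$
The updated set in Algorithm 1 is $\mathcal A'=\{z:G(z)>0\}\subseteq\mathcal A$.

**Lemma C.1 (Threshold Structure).** *$G$ is nondecreasing in $x$. Hence $\mathcal A'$ is an active set.*

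*Proof.* We use backward induction, starting from $G=0$ at stage $H$. By the inductive hypothesis,
$$Q(z):=x-\Delta-\widehat P\widehat\Phi(z)=\mathbb E_{o\sim\widehat P_h(\cdot\mid s)}\big[(x-M)_++G(z\oplus o)\big]-\Delta$$
is nondecreasing in $x$. Also $Q(z)\le x+1$. By (2),
$$G(z)=\mathbf 1\{z\in\mathcal A\}\,\big((1-b(z))Q(z)+b(z)(x+1)\big)_+ .$$
The count $m$ is nonincreasing in $x$, so $b$ is nondecreasing. Increasing $x$ therefore raises both terms of the average and moves weight to the larger one. The indicator is nondecreasing as well. □

### C.2 The Counting Batch

In Sections C.2–C.4 we fix one completed phase and condition on all earlier phases, so $\mathcal A$ is fixed. Let $Z=H(H+1)k$ be the number of states with $h<H$. Put
$$q(h,x,s)=\Pr(\rho>h,\ Y_h=s,\ X_h\ge x).$$
We write $\Pr_z$ and $\mathbb E_z$ for a fresh path started at $z$, with all data held fixed.

**Lemma C.2 (Coverage).** *With probability at least $1-2Ze^{-L}$ over the counting batch, the following hold.*

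*(a) $Nq(z)/2\le m(z)\le2Nq(z)$ whenever $\max\{m(z),Nq(z)\}\ge16L$.*

*(b) If $z\in\mathcal A$ is at stage $a$, $b(z)<1$, and $(u,s')$ is frequent with $u\ge a$, then*
$$\frac{\Pr_z(z_a,\dots,z_u\in\mathcal A,\ Y_u=s')}{m(u,0,s')}\le\frac4{m(z)}.$$

*(c) $\displaystyle\mathbb E_{z_0}\sum_{h<\rho}b(z_h)\le\Gamma_N:=\frac{2\beta LkH(1+J/2)(1+\ln N)}N$.*

*Proof.* (a) The count $m(z)$ is binomial with mean $Nq(z)$. If this mean is at least $8L$, each inequality fails with probability at most $e^{-L}$ by Chernoff's bounds. Otherwise
$$\Pr(m(z)\ge16L)\le e^{8(e-1)L-16L}\le e^{-L}.$$
Take a union bound over states. We derive (b) and (c) from (a).

(b) Write $z=(a,x,s)$. Drive paths from $(a,x,s)$ and from $(a,x',s)$, where $x'\ge x$, with the same outcomes. The second path stays in $\mathcal A$ at least as long as the first. Therefore
$$q(z)\,\Pr_z(z_a,\dots,z_u\in\mathcal A,\ Y_u=s')\le q(u,0,s').$$
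Both $m(z)$ and $m(u,0,s')$ exceed $16L$, so (a) gives the claim.

(c) Fix $(h,s)$ and let $\kappa=2\beta Lw(h)/N\ge1/N$. We have $b(z)\le\min\{1,\kappa/q(z)\}$. This follows from (a) if $Nq(z)\ge16L$, and otherwise the right side equals $1$.

The probabilities $\Pr(\rho>h,Y_h=s,X_h=x)$ are the successive differences of $q(h,\cdot,s)$. Since $\min\{1,\kappa/y\}$ is nonincreasing in $y$, the contribution of $(h,s)$ is at most
$$\int_0^1\min\{1,\kappa/y\}\,dy\le\kappa(1+\ln N).$$
Sum over $(h,s)$, using $\sum_{h<H}w(h)=H(1+J/2)$. □

From now on, fix a counting batch for which Lemma C.2 holds.

We generate the fitting batch as follows. Each pair $(h,s)$ has its own infinite list of independent outcomes from $P_h(\cdot\mid s)$. A query that continues from $(h,s)$ reads the next unused entry. This gives the outcomes of the batch their correct joint law.

For the analysis, define $\widehat P$ at each frequent pair from the first $m(h,0,s)$ entries of its list, whether or not they are read. These entries are all independent. The number of entries actually read is binomial with mean $4Nq(h,0,s)\ge2m(h,0,s)$. It is below $m(h,0,s)$ with probability at most $e^{-m(h,0,s)/4}\le e^{-L}$. So, except with probability $Ze^{-L}$, Algorithm 1 performs its update and uses exactly this $\widehat P$.

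### C.3 The Dyadic Error Bound

Define the one-step error and variance
$$\eta(z)=P\widehat\Phi(z)-\widehat P\widehat\Phi(z),\qquad v(z)=\mathrm{Var}_{o\sim P_h(\cdot\mid s)}\,\widehat\Phi(z\oplus o).$$

For $\mathcal B\subseteq\mathcal A$, the *$\mathcal B$-walk* is the following process. At a state outside $\mathcal B$ it ends. At a state $z_u\in\mathcal B$ it is *interrupted*, and ends, with probability $b(z_u)$. Otherwise it moves according to the true kernel. Let $I_u$ indicate that it moves at stage $u$, and put
$$W_{\mathcal B}(z)=\mathbb E_z\sum_uI_u\,\eta(z_u),\qquad B_{\mathcal B}(z)=\Pr_z(\text{the walk is interrupted}).$$
Both functions vanish outside $\mathcal B$. On $\mathcal B$ they satisfy
$$W_{\mathcal B}=(1-b)(\eta+PW_{\mathcal B}),\qquad B_{\mathcal B}=b+(1-b)PB_{\mathcal B}. \tag{4}$$

**Lemma C.3 (Accumulated Error).** *Let $\mathcal B\subseteq\mathcal A$ be chosen without looking at the lists. With probability at least $1-5Ze^{-L}$, every state $z=(h,x,s)$ satisfies*
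$$|W_{\mathcal B}(z)|\le\frac{G(z)}{w(h)}+J\Delta+B_{\mathcal B}(z).$$

*Proof.* The claim is trivial at stage $H$. The *block* of a stage $a<H$ is the interval $[a,a+w(a))\subseteq[0,H)$. For $z=(a,x,s)$, with sums over this block, define
$$W^\circ(z)=\mathbb E_z\sum_uI_u\eta(z_u),\qquad V^\circ(z)=\mathbb E_z\sum_uI_uv(z_u).$$
Let $B^\circ(z)$ be the probability of an interruption within the block.

Steps 1–3 prove that, for all such $z$,
$$|W^\circ(z)|\le\frac{G(z)}{12w(a)}+\frac\Delta{12}+\frac{B^\circ(z)}2. \tag{5}$$
If $z\notin\mathcal B$ or $b(z)=1$, the left side is zero. So fix $z\in\mathcal B$ with $b(z)<1$. Then
$$\frac{\beta Lw(a)}{m(z)}=b(z)\le B^\circ(z),\qquad \mathbb E_z\sum_uI_ub(z_u)\le B^\circ(z). \tag{6}$$

**Step 1: concentration within a block.** Let $g$ be a function on states with $|g|\le1$, whose values at stage $u$ depend only on the lists of later stages. Fix $\alpha\in(0,1]$. We claim that, with probability at least $1-e^{-L}$,
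$$\mathbb E_z\sum_uI_u\,g(z_u)\eta(z_u)\le\frac\alpha2V^\circ(z)+\frac{8L}{\alpha\,m(z)}. \tag{7}$$

For a state $z'=(u,x',s')$ in the block, let $\mu(z')=\Pr_z(z_u=z',I_u=1)$, and let $\bar\mu(u,s')=\sum_{x'}\mu(z')$. These numbers do not depend on the lists. They vanish unless $(u,s')$ is frequent.

To each of the first $m(u,0,s')$ entries $o$ in the list of a frequent pair, assign
$$\xi=\frac1{m(u,0,s')}\sum_{x'}\mu(z')\,g(z')\big(P\widehat\Phi(z')-\widehat\Phi(z'\oplus o)\big).$$
The left side of (7) is the sum of these variables.

Reveal the entries one at a time, in decreasing order of stage. The values of $\widehat\Phi$ at stage $u+1$ depend only on the lists of stages after $u$. So each $\xi$ has conditional mean zero. By Lemma C.2(b),
$$|\xi|\le\frac{2\bar\mu(u,s')}{m(u,0,s')}\le\frac8{m(z)}.$$
By Cauchy–Schwarz, the conditional variance of $\xi$ is at most
$$\frac{\bar\mu(u,s')}{m(u,0,s')^2}\sum_{x'}\mu(z')v(z').$$
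Using Lemma C.2(b) again, the sum $\Sigma$ of all conditional variances is at most $4V^\circ(z)/m(z)$.

Take $t=\alpha m(z)/8$, so that $|t\xi|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$, the variable $\exp(t\sum\xi-t^2\Sigma)$ has mean at most $1$. By Markov's inequality, $\sum\xi\le t\Sigma+L/t$ with probability at least $1-e^{-L}$. This proves (7).

**Step 2: the variance of a block.** Consider a state $z'=(u,x',s')$ with $b(z')<1$. Conditionally on the later lists, Hoeffding's inequality shows that, with probability at least $1-2e^{-L}$,
$$\eta(z')^2\le\frac{2L}{m(u,0,s')}\le b(z'). \tag{8}$$

For $z'\in\mathcal A$, write $p=\widehat P\widehat\Phi(z')\in[-1,x']$. The second term in the minimum (2) lies between $p-2b(z')$ and $p+\Delta$, and the first term is at least $p$. Hence
$$-2b(z')\le\widehat\Phi(z')-\widehat P\widehat\Phi(z')\le\Delta. \tag{9}$$

Let $\varphi(y)=(x-y)(1+y)$, where $x$ is the minimum at the starting state $z$. On $[-1,x]$ we have $0\le\varphi(y)\le2(x-y)$ and $|\varphi'|\le2$. *Because of recall*, every state reachable from $z$ has minimum at most $x$. So $\widehat\Phi$, $P\widehat\Phi$ and $\widehat P\widehat\Phi$ all lie in $[-1,x]$ at those states.

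The function $\varphi$ is quadratic with leading coefficient $-1$, so
$$v=\varphi(P\widehat\Phi)-P(\varphi\circ\widehat\Phi),\qquad \varphi(P\widehat\Phi)=\varphi(\widehat P\widehat\Phi)+\varphi'(P\widehat\Phi)\,\eta+\eta^2 .$$
Combining these identities with (8) and (9), at every state from which the walk can move,
$$v\le\varphi(\widehat\Phi)-P(\varphi\circ\widehat\Phi)+2\Delta+5b+\varphi'(P\widehat\Phi)\,\eta .$$

Multiply by $I_u$, sum over the block, and take $\mathbb E_z$. The first two terms telescope to at most $\varphi(\widehat\Phi(z))\le2G(z)$. For the last term, use (7) with $\alpha=1/2$, taking $g=\varphi'(P\widehat\Phi)/2$ on reachable states and $g=0$ elsewhere. This bounds the last term by $V^\circ(z)/2+32L/m(z)$. By (6),
$$V^\circ(z)\le2G(z)+2w(a)\Delta+6B^\circ(z)+\tfrac12V^\circ(z).$$
Therefore
$$V^\circ(z)\le4G(z)+4w(a)\Delta+12B^\circ(z). \tag{10}$$

**Step 3: the error of a block.** Apply (7) with $g=\pm1$ and $\alpha=1/(24w(a))$:
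$$|W^\circ(z)|\le\frac{V^\circ(z)}{48w(a)}+\frac{192Lw(a)}{m(z)}.$$
Since $\beta=768$, the last term equals $b(z)/4\le B^\circ(z)/4$. Substituting (10) gives (5).

For each state we used (7) three times and (8) once. So (5) holds at all states with probability at least $1-5Ze^{-L}$.

**Step 4: joining the blocks.** Fix $z$ at stage $h<H$. Let $a_0=h$ and $a_{j+1}=a_j+w(a_j)$, and consider the indices $j$ with $a_j<H$. Their blocks partition $[h,H)$, and each block is at least twice as long as the preceding one. Hence there are at most $J$ blocks, and
$$w(a_j)\ge2^jw(h),\qquad a_j-h\le w(a_j).$$
Let $E_j$ be the event that the walk reaches stage $a_j$, and put
$$U=\sum_j\mathbb E_z\big[\mathbf 1_{E_j}|W^\circ(z_{a_j})|\big].$$
By the Markov property, $U$ bounds $|W_{\mathcal B}(z)|$. It also bounds $|\mathbb E_z\sum_{u<a_j}I_u\eta(z_u)|$ for every $j$.

Let $\zeta_j$ be the last state that the walk occupies up to stage $a_j$. Its minimum is at most $x$, so $0\le G(\zeta_j)\le x-\widehat\Phi(\zeta_j)$. By (9), $\widehat\Phi-P\widehat\Phi\le\Delta-\eta$ on $\mathcal A$. Telescoping gives
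$$\begin{aligned}
\mathbb E_z[\mathbf 1_{E_j}G(z_{a_j})]&\le\mathbb E_z[x-\widehat\Phi(\zeta_j)]\\
&=G(z)+\mathbb E_z\sum_{u<a_j}I_u\,(\widehat\Phi-P\widehat\Phi)(z_u)\\
&\le G(z)+w(a_j)\Delta+U .
\end{aligned}$$

Now insert (5) into the definition of $U$. We have $\sum_j1/w(a_j)\le2/w(h)$ and $\sum_j\mathbb E_z[\mathbf 1_{E_j}B^\circ(z_{a_j})]=B_{\mathcal B}(z)$. Therefore
$$U\le\frac{G(z)+U}{6w(h)}+\frac{J\Delta}6+\frac{B_{\mathcal B}(z)}2 .$$
Since $w(h)\ge1$, rearranging proves the lemma. □

### C.4 Progress in One Phase

The next lemma shows that the update discards little value and that the new policy is nearly optimal.

**Lemma C.4 (One Update).** *Given the earlier phases, with probability at least $1-13Ze^{-L}$ the update is performed and*
$$\Phi_{\mathcal A'}(z_0)\le\Phi_{\mathcal A}(z_0)+J\Delta, \tag{11}$$
$$F_{\mathcal A'}(z_0)\le\Phi_{\mathcal A}(z_0)+4J\Delta+(4+H\Delta)\Gamma_N. \tag{12}$$

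*Proof.* Let $\mathcal A^*=\{z\in\mathcal A:\Phi_{\mathcal A}(z)<x\}$. This set does not depend on the data of the phase. Assume the events of Section C.2, and the conclusion of Lemma C.3 for both $\mathcal A$ and $\mathcal A^*$. The total failure probability is at most $(2+1+5+5)Ze^{-L}$.

**Approximate optimism.** Let $D=\Phi_{\mathcal A}-\widehat\Phi$. Outside $\mathcal A^*$ we have $\Phi_{\mathcal A}=x$, so $D\ge0$. On $\mathcal A^*$ we have $\Phi_{\mathcal A}=\Delta+P\Phi_{\mathcal A}\ge0$, and (2) gives
$$D\ge(1-b)(\eta+PD)+b(\Phi_{\mathcal A}+1)\ge(1-b)(\eta+PD)+b.$$
By (4) and backward induction, $D\ge W_{\mathcal A^*}+B_{\mathcal A^*}$. Lemma C.3 then yields
$$\widehat\Phi(z)\le\Phi_{\mathcal A}(z)+G(z)/w(h)+J\Delta\qquad\text{for all }z. \tag{13}$$

**Proof of (11).** Outside $\mathcal A'$ we have $G=0$ and $\Phi_{\mathcal A'}=x=\widehat\Phi$. So (13) gives $\Phi_{\mathcal A'}\le\Phi_{\mathcal A}+J\Delta$ there. On $\mathcal A'$ the two functions obey the same recursion. Backward induction extends the inequality to all states.

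**Proof of (12).** Let $D'=F_{\mathcal A'}-\widehat\Phi$, which vanishes outside $\mathcal A'$. On $\mathcal A'$ the minimum in (2) equals its second term, so
$$D'=(1-b)(\eta+PD')+b(F_{\mathcal A'}+1).$$
Since $F_{\mathcal A'}\le1+H\Delta$, equation (4) gives
$$D'(z_0)\le W_{\mathcal A'}(z_0)+(2+H\Delta)B_{\mathcal A'}(z_0). \tag{14}$$

The set $\mathcal A'$ depends on the lists, so Lemma C.3 does not apply to it directly. However, the $\mathcal A'$-walk is an initial segment of the $\mathcal A$-walk. Let $E$ be the event that the $\mathcal A'$-walk ends without interruption, and let $\zeta$ be its final state. Then
$$W_{\mathcal A}(z_0)=W_{\mathcal A'}(z_0)+\mathbb E_{z_0}[\mathbf 1_EW_{\mathcal A}(\zeta)],$$
$$B_{\mathcal A}(z_0)=B_{\mathcal A'}(z_0)+\mathbb E_{z_0}[\mathbf 1_EB_{\mathcal A}(\zeta)].$$
On $E$ we have $G(\zeta)=0$. At the initial state we have $G(z_0)/w(0)\le2/H$. Applying Lemma C.3 for $\mathcal A$ at $z_0$ and at $\zeta$ gives
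$$W_{\mathcal A'}(z_0)\le2/H+2J\Delta+2B_{\mathcal A}(z_0).$$
Combine this with (14) and with (13) at $z_0$:
$$F_{\mathcal A'}(z_0)\le\Phi_{\mathcal A}(z_0)+4/H+3J\Delta+(4+H\Delta)B_{\mathcal A}(z_0).$$
Finally, $4/H\le J\Delta$ by (1), and $B_{\mathcal A}(z_0)\le\Gamma_N$ by Lemma C.2(c). □

### C.5 Regret and Running Time

*Proof of Theorem 4.4.* **Regret.** At most $\ell$ phases are completed. By (1), $Z\le72T/\ell^2$. So the conclusion of Lemma C.4 holds in every completed phase, except with probability
$$13\ell Ze^{-L}\le936\,T^{-11}\le1/T.$$

On this event, Lemma 4.2 and (11) give $\Phi_{\mathcal A_r}(z_0)\le\mathrm{OPT}+3\Delta+rJ\Delta$. By (12) and (1),
$$\begin{aligned}
\theta(\tau_{\mathcal A_{r+1}})-\mathrm{OPT}&\le3\Delta+(r+4)J\Delta+(4+H\Delta)\Gamma_{2^r}\\
&=O\Big(\ell^2\Delta+\frac{k\ell^5}{2^r\Delta}\Big).
\end{aligned}$$
Phase $r+1$ contains at most $10\cdot2^r$ queries. Phase $0$ contains at most five. Every policy used has loss at most $1+H\Delta=O(\ell)$. Summing over phases,
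$$\mathrm{Reg}_T=O\big(\ell+T\ell^2\Delta+k\ell^6/\Delta\big)=O\big(\ell^4\sqrt{kT}\big).$$
The failure event adds only $O(\ell)$ to the expected regret.

**Structure.** By Lemmas 4.2 and C.1, every policy used is an adaptive threshold policy. The active sets only shrink, so the thresholds never decrease.

**Running time.** Computing the stages takes $O(n+H)$ operations.

At each exit of the form $i(h)$ that it reaches, a counting query increments one histogram cell, indexed by that exit, its rounded minimum and its signal. The counts $m$ are recovered at update time. We go through the stages $h$ that share an exit $i(h)$ in increasing order, delete the inactive cells, and take suffix sums in $x$.

When a fitting query completes a nonempty stage, it increments one cell indexed by $(h,s,M,s')$, unless that pair already has enough outcomes. Thus the decision and the bookkeeping take $O(1)$ operations per visited exit.

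To solve (2), write
$$\widehat P\widehat\Phi(h,x,s)=\sum_{s'}\Big[\sum_{M<x}\widehat P_h(M,s'\mid s)\,\widehat\Phi(h+1,M,s')+\widehat\Phi(h+1,x,s')\sum_{M\ge x}\widehat P_h(M,s'\mid s)\Big].$$
For fixed $(h,s,s')$, prefix sums evaluate the bracket for all $x$ in $O(H)$ operations. One update, including the histograms and the threshold table, therefore costs $O(k^2H^2)$. By (1), all updates together cost $O(\ell k^2H^2)=O(kT)$. □
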